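# Exact Performance Limits of Threshold-Constrained Universal Decentralized Estimators in Symmetric Bounded Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of a parameter in $[-V,V]$ from quantized messages sent by $K$ sensors to a fusion center, without feedback. The sensor noises are i.i.d. with an unknown symmetric law on $[-U,U]$. Suppose that $V\ge U$ and that each quantizer has at most $n$ thresholds in any half-open interval of length $2U$. We prove that, for every $n$, the minimax mean-squared error (MSE) is asymptotic to $(1+1/n)^2U^2/(\pi^2K)$. Staggered uniform quantizers attain this value with $n+1$ message symbols, and an explicit trigonometric spline is a least favorable noise pdf. For one-bit messages the threshold restriction is unnecessary: the lower bound $U^2/(4K)$ of Xiao, Luo, and Giannakis improves asymptotically to $4U^2/(\pi^2K)$, which is exact for symmetric noise. For arbitrary $M$-ary messages and fixed $V>2U$, the relative excess of the asymptotic MSE over that of unquantized data has exact order $1/M$.**

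***Index Terms*—Distributed estimation, Fisher information, least favorable distribution, minimax estimation, quantization.**

## I. INTRODUCTION

SUPPOSE that $K$ sensors measure a common quantity $\theta\in[-V,V]$ in noise confined to $[-U,U]$, and that each reports once to a fusion center (FC). Such a network has limited means. A sensor can resolve only a few levels within the range of its noise, its message must be short, and the noise law is seldom available to the designer. A decentralized estimation scheme (DES) that works without this law is called universal. We ask exactly how much accuracy these limitations cost.

Universal one-bit schemes were developed by Luo [2] and by Ribeiro and Giannakis [3], and an MSE of $(U+V)^2/K$ is achievable. Xiao, Luo, and Giannakis [1] obtained the lower bound $U^2/(4K)$ by inserting a symmetric triangular pdf into the Cramér–Rao bound. Sharp constants have since been found for known noise laws. Chen and Varshney [4] obtained $4V^2/(\pi^2K)$ for identical probabilistic one-bit quantizers with noiseless observations, and [5], [6] treat noisy observations. For unknown laws with a bounded moment, order-optimal one-bit schemes without feedback appear in [7], [8]. Lau and Scarlett [7] also determine, up to constant factors, the cost of limiting the number of intervals in a quantizer. Without quantization, the minimax variance for symmetric noise on $[-U,U]$ is $U^2/(\pi^2K)$, with a squared cosine as the least favorable pdf [9]–[11].

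In this letter, we find the quantized counterpart of the last result. Let the noise be i.i.d. and symmetric, let $V\ge U$, and allow at most $n$ thresholds per noise range. With $h=2U/n$, we show that the minimax MSE is

$$
\frac{(U+h/2)^2}{\pi^2K}\,(1+o(1)).
$$

Quantization therefore costs exactly as much as widening the noise range by half a step on each side. The upper bound combines familiar tools. The main contribution is the converse: we construct a pdf against which no placement or labeling of the thresholds beats the uniform one. We then drop the threshold restriction, obtaining the exact constant for binary messages and, for $V>2U$, the exact order of the loss for larger alphabets.

## II. DECENTRALIZED ESTIMATION IN SYMMETRIC NOISE

Sensor $k$ observes

$$
x_k=\theta+z_k,\qquad k=1,\dots,K. \tag{1}
$$

The $z_k$ are i.i.d., and their law $P$ belongs to the set $\mathcal P$ of symmetric probability laws on $[-U,U]$. The sensor transmits $m_k(x_k)$, where $m_k$ is a measurable function with finitely many values. The FC forms an estimate $\hat\theta$ from the messages. For a class $\mathcal Q$ of message functions, define

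$$
R_K(\mathcal Q)=\inf_{m_1,\dots,m_K\in\mathcal Q,\ \hat\theta}\ \ \sup_{|\theta|\le V,\ P\in\mathcal P}\mathsf E(\hat\theta-\theta)^2. \tag{2}
$$

Biased estimators are allowed. We use two classes.

- $\mathcal M(M)$ contains all message functions with at most $M$ values.
- $\mathcal T(r,L)$ contains the message functions that are constant on each component of $\mathbb R\setminus T$, where the threshold set $T$ has at most $r$ points in every interval $[a,a+L)$. These components, called cells, may be labeled arbitrarily, using any finite alphabet.

Let $f$ be a Lipschitz pdf on $\mathbb R$ supported in $[-U,U]$. For a message function $m$, put $S_i=\{y:m(y)=i\}$. Then

$$
p_i(\theta)=\int_{S_i}f(y-\theta)\,dy,\qquad p_i'(\theta)=-\int_{S_i}f'(y-\theta)\,dy,
$$

and the Fisher information in the message is

$$
I(\theta;m,f)=\sum_i\frac{p_i'(\theta)^2}{p_i(\theta)}. \tag{3}
$$

Each $p_i$ is continuously differentiable and nonnegative, so $p_i'=0$ wherever $p_i=0$. Such terms are omitted.

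For $0<L\le2V$ and $0<\epsilon<1/2$, let $\lambda$ be the pdf on $[-L/2,L/2]$ whose square root is a trapezoid that vanishes at the endpoints and has ramps of width $\epsilon L$. Then

$$
\Lambda:=\max\lambda=\frac1{L(1-4\epsilon/3)},\qquad \int\frac{\lambda'^2}{\lambda}=\frac{8\Lambda}{\epsilon L}. \tag{4}
$$

We need the following case of the van Trees inequality [12].

*Proposition 1:* Under noise pdf $f$, every estimator satisfies

$$
\sup_{|\theta|\le V}\mathsf E(\hat\theta-\theta)^2\ \ge\ \left[\sum_{k=1}^K\int\lambda(\theta)I(\theta;m_k,f)\,d\theta+\frac{8\Lambda}{\epsilon L}\right]^{-1}. \tag{5}
$$

*Proof:* Let $p(\mathbf m|\theta)$ be the joint law of the messages. Integration by parts gives $\sum_{\mathbf m}\int(\hat\theta-\theta)\,\partial_\theta(\lambda p)\,d\theta=1$. Apply the Cauchy–Schwarz inequality with weight $\lambda p$. The cross terms in the squared score vanish because, given $\theta$, the scores of the sensors are independent with zero mean. ∎

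*Example 2:* The class $\mathcal T(1,h)$ describes sensors of resolution $h$, whose cells have width at least $h$.

As a second example, call a piecewise constant $M$-ary quantizer *alias-free* if distinct cells with the same label are at least $2U$ apart. Such a quantizer belongs to $\mathcal T(M-1,2U)$. Indeed, $M$ consecutive thresholds spanning less than $2U$ would border $M+1$ cells at mutual distances below $2U$, and two of these cells would share a label.

## III. PERFORMANCE LIMITS UNDER A THRESHOLD CONSTRAINT

### A. A Universal Scheme

Our scheme uses a deterministic form of subtractive dither [13], modulo reduction [14], and Huber's minimax M-estimation argument [9]. As in [7], [8], a coarse estimate is used only at the FC, to interpret messages already received.

*Lemma 3:* Let $0<h\le2U$, $M=\lceil2U/h\rceil+1$, and $V>0$. If $\mathcal Q$ contains the alias-free $M$-ary quantizers of resolution $h$, then

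$$
\limsup_{K\to\infty}KR_K(\mathcal Q)\le\frac{(U+h/2)^2}{\pi^2}. \tag{6}
$$

*Proof:* Fix $g>h$ and put $A=U+g/2$. Since $(M-1)g>2U$, we can fix $\delta>0$ with $A+\delta<Mg/2$. Let

$$
\omega=\frac{\pi}{2(A+3\delta)},\qquad W=U+V,\qquad K_0=\lceil\sqrt K\rceil,\qquad N=K-K_0 .
$$

All implied constants below are uniform in $\theta$ and $P$.

*Coarse estimate.* Assign to $K_0$ sensors the single thresholds $-W+(2i-1)W/K_0$, $1\le i\le K_0$. Let $c$ equal $-W$ plus $2W/K_0$ times the number of these sensors whose observation exceeds their threshold. The observations have a common law on $[-W,W]$ with mean $\theta$, so $|\mathsf Ec-\theta|\le W/K_0$. By Hoeffding's inequality, for large $K$ the event $\mathcal E=\{|c-\theta|\le\delta\}$ satisfies

$$
\Pr(\mathcal E^c)\le2\exp\!\big(-K_0\delta^2/(8W^2)\big)=o(1/K). \tag{7}
$$

*Remaining messages.* For $1\le k\le N$, set $d_k=kg/N$ and

$$
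m_k=\Big\lfloor\frac{x_k-d_k}{g}\Big\rfloor\bmod M,\qquad
y_k=d_k+g\Big(\Big\lfloor\frac{x_k-d_k}{g}\Big\rfloor+\frac12\Big).
$$

All $K$ quantizers are alias-free and have resolution $h$. We have $|y_k-\theta|\le A$, and $m_k$ determines $y_k$ modulo $Mg$. The FC takes the representative $\tilde y_k\in[c-Mg/2,c+Mg/2)$. On $\mathcal E$, $\tilde y_k=y_k$ for all $k$.

*Fusion rule.* If some $|\tilde y_k-c|>A+\delta$, output $c$. Otherwise let $\hat\theta$ minimize $|H|$ over $[c-\delta,c+\delta]$, where

$$
H(t)=\frac1N\sum_{k=1}^N\tan\omega(\tilde y_k-t).
$$

On this interval $|\tilde y_k-t|\le A+2\delta$, so $H'\le-\omega$ and $H''=O(1)$. The estimate is always bounded. By (7), $\mathcal E^c$ contributes $o(1/K)$ to the MSE.

*Error analysis.* If one value $x$ is fed to all $N$ quantizers, the errors $y_k-x$ form a grid of spacing $g/N$ in $(-g/2,g/2]$. Since the noises share one law, any fixed Lipschitz function $\chi$ on $[-A,A]$ satisfies

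$$
\frac1N\sum_{k=1}^N\mathsf E\chi(y_k-\theta)=\mathsf E\chi(z+u)+O(1/N), \tag{8}
$$

where $z\sim P$ and $u$ is independent and uniform on $[-g/2,g/2]$. Define

$$
H_0=\frac1N\sum_k\tan\omega(y_k-\theta),\qquad H_1=\frac\omega N\sum_k\sec^2\omega(y_k-\theta),
$$

$$
v=\mathsf E\tan^2\omega(z+u),\qquad D=\omega(1+v).
$$

By symmetry, $\mathsf E\tan\omega(z+u)=0$. The summands are independent and bounded, so (8) gives

$$
\|H_0\|_2\le\sqrt{v/N}+O(1/N),\qquad \|H_0\|_4+\|H_1-D\|_4=O(N^{-1/2}). \tag{9}
$$

On $\mathcal E$ we have $H(\theta)=H_0$ and $H'(\theta)=-H_1$, and $H(\hat\theta)$ lies between $0$ and $H_0$. Hence $|\hat\theta-\theta|\le|H_0|/|H'(\xi)|\le|H_0|/\omega$ for some $\xi$ between $\theta$ and $\hat\theta$. Since $H''=O(1)$ and $D\ge\omega$,

$$
|\hat\theta-\theta|\le\frac{|H_0|}{D}+O\big(H_0^2+|H_0|\,|H_1-D|\big).
$$

It follows from (9) that

$$
\big\|(\hat\theta-\theta)\mathbf 1_{\mathcal E}\big\|_2\le\frac{\sqrt v}{\omega(1+v)\sqrt N}+O(1/N)\le\frac1{2\omega\sqrt N}+O(1/N).
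$$

Thus $\limsup KR_K(\mathcal Q)\le(A+3\delta)^2/\pi^2$. Let $\delta\downarrow0$ and then $g\downarrow h$. ∎

### B. The Least Favorable Noise

Fix an integer $n\ge1$ and put

$$
\eta=\frac\pi{n+1},\qquad \Omega=\frac{n\eta}{U},\qquad c_j=\frac{\sin j\eta}{\sin\eta}.
$$

Divide $[-U,U]$ into $n$ consecutive blocks of length $2U/n$. On block $j$, use the coordinate

$$
\gamma=\Omega(x+U)-(j-1)\eta,
$$

which runs from $(j-1)\eta$ to $(j+1)\eta$. Define

$$
f_n(x)=\frac{\Omega\,c_j}{n+1}\sin\gamma\quad\text{on block }j, \tag{10}
$$

and let $f_n=0$ outside $[-U,U]$.

This function is nonnegative and vanishes at $\pm U$. It is continuous at the junctions because $c_j\sin(j+1)\eta=c_{j+1}\sin j\eta$. Block $j$ has mass $2\sin^2(j\eta)/(n+1)$, and these masses sum to one. Reflection sends $(j,\gamma)$ to $(n+1-j,\pi-\gamma)$. Hence $f_n$ is a symmetric Lipschitz pdf. The pdf $f_1$ is a single cosine arch, while $f_2$ is bimodal.

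The next lemma bounds the contribution of each threshold separately, wherever the others lie.

*Lemma 4:* There is a function $e\ge0$, vanishing outside $[-U,U]$, with

$$
\int e(x)\,dx=\frac{4U}{n}, \tag{11}
$$

such that every message function $m$ with a locally finite threshold set $T$ satisfies, for every $\theta$,

$$
I(\theta;m,f_n)\le\frac{\Omega^2}{n+1}\Big[n-1+\sum_{t\in T}e(t-\theta)\Big]. \tag{12}
$$

*Proof:* Fix $\theta$. Cut $[-U,U]$ at the points of $T-\theta$ and also at the block junctions. For each resulting piece $J$, write $p_J=\int_Jf_n$ and $q_J=\int_Jf_n'$. Up to endpoints, each set $(S_i-\theta)\cap[-U,U]$ is a union of pieces. Since $(\sum q_J)^2/\sum p_J\le\sum q_J^2/p_J$ and the masses of all pieces sum to one,

$$
I(\theta;m,f_n)+\Omega^2\le\sum_J\Big(\frac{q_J^2}{p_J}+\Omega^2p_J\Big). \tag{13}
$$

If $J$ lies in block $j$ and corresponds to $a\le\gamma\le b$, then

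$$
p_J=\frac{c_j(\cos a-\cos b)}{n+1},\qquad q_J=\frac{\Omega c_j(\sin b-\sin a)}{n+1}.
$$

Its term in (13) therefore equals $\Omega^2c_jG(a,b)/(n+1)$, where

$$
G(a,b)=\frac{2\sin\frac{b-a}2}{\sin\frac{a+b}2}
=\phi\Big(\ln\tan\frac b2-\ln\tan\frac a2\Big),\qquad \phi(s)=2\tanh\frac s2 . \tag{14}
$$

When $a=0$ or $b=\pi$, we read $\phi(\infty)=2$. A whole block has $c_jG=2$.

For $x$ in the interior of block $j$, with coordinate $\gamma$, define $e(x)$ as the gain from cutting that block once at $x$:

$$
e(x)=c_j\big[G((j-1)\eta,\gamma)+G(\gamma,(j+1)\eta)\big]-2 .
$$

Set $e=0$ elsewhere.

Measure lengths within a block in the coordinate $\ln\tan(\gamma/2)$. By (14), cutting a piece into parts of lengths $s,s'\in(0,\infty]$ increases the sum of the $G$ values by

$$
\phi(s)+\phi(s')-\phi(s+s').
$$

Because $\phi$ is concave and $\phi(0)=0$, this gain is nonnegative and nondecreasing in both $s$ and $s'$. So $e\ge0$, and a cut gains no more in a subdivided block than in an intact one. Starting from the $n$ intact blocks and inserting the thresholds one at a time, we obtain

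$$
I(\theta;m,f_n)+\Omega^2\le\frac{\Omega^2}{n+1}\Big[2n+\sum_{t\in T}e(t-\theta)\Big],
$$

which is (12).

To establish (11), take one point $\xi_j$ in each block, all at the same relative position. Their coordinates are $\gamma=(j-1)\eta+2\alpha$ for some $0<\alpha<\eta$. Put $\beta=\eta-\alpha$ and $\sigma_j=(j-1)\eta+\alpha$. Since $c_0=c_{n+1}=0$,

$$
\sum_{j=1}^n\big(e(\xi_j)+2\big)
=2\sum_{j=1}^nc_j\Big(\frac{\sin\alpha}{\sin\sigma_j}+\frac{\sin\beta}{\sin\sigma_{j+1}}\Big)
=2\sum_{j=1}^{n+1}\frac{c_j\sin\alpha+c_{j-1}\sin\beta}{\sin\sigma_j}.
$$

Every fraction in the last sum equals one, because

$$
c_j\sin\alpha+c_{j-1}\sin\beta
=\frac{\sin(\sigma_j+\beta)\sin\alpha+\sin(\sigma_j-\alpha)\sin\beta}{\sin(\alpha+\beta)}=\sin\sigma_j . \tag{15}
$$

Thus $\sum_je(\xi_j)=2$ at every relative position. Integrating over one block length gives (11). ∎

*Remark 5:* Let $h=2U/n$. By (15), $f_n$ assigns mass $\frac2{n+1}\sin^2\frac{\Omega(x+U)}2$ to $[x-h,x]$, for $-U\le x\le U+h$. So $f_n$, convolved with a uniform quantization error, is exactly the classical squared-cosine pdf on $[-U-h/2,\,U+h/2]$. This explains the choice (10). Lemma 4 supplies the further fact that nonuniform quantizers cannot exploit the corners of $f_n$.

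### C. The Minimax MSE

*Theorem 6:* Let $h=L/r\le2U$ and $V\ge L/2$. If $2U/h$ is an integer, then

$$
\lim_{K\to\infty}KR_K\big(\mathcal T(r,L)\big)=\frac{(U+h/2)^2}{\pi^2}. \tag{16}
$$

Otherwise, the lower and upper limits lie between $704/729$ times the right-hand side and the right-hand side itself.

*Proof:* The upper bound follows from Lemma 3, since $\mathcal T(1,h)\subset\mathcal T(r,L)$.

For the lower bound, put $\rho=2U/h$ and take any $n\ge1$. For $m\in\mathcal T(r,L)$ we have $\sum_{t\in T}\lambda(t-x)\le r\Lambda$ for all $x$. By (4) and (11),

$$
\int\lambda(\theta)\sum_{t\in T}e(t-\theta)\,d\theta
=\int e(x)\sum_{t\in T}\lambda(t-x)\,dx\le\frac{2\rho}{n(1-4\epsilon/3)}.
$$

Insert this and (12) into (5). Letting $K\to\infty$ and then $\epsilon\downarrow0$ gives

$$
\liminf_{K\to\infty}KR_K\ge\frac{U^2}{\pi^2\,\tau_n(\rho)},\qquad
\tau_n(\rho)=\frac{n(n^2-n+2\rho)}{(n+1)^3}. \tag{17}
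$$

The right-hand side of (16) is $U^2/(\pi^2\tau(\rho))$, where $\tau(\rho)=\rho^2/(\rho+1)^2$. Moreover, $\tau_n$ is the tangent line to $\tau$ at $n$. If $\rho$ is an integer, the choice $n=\rho$ proves (16).

For $1\le\rho\le2$, the ratio $\tau_1/\tau=(\rho+1)^2/(4\rho)$ increases and the ratio $\tau_2/\tau=4(\rho+1)^3/(27\rho^2)$ decreases. They meet at $\rho=16/11$ with value $729/704$.

For $\rho\ge2$, choose the nearest integer $n$. On $[2,\infty)$ we have $|\tau''|\le2/27$ and $\tau\ge4/9$. Taylor's theorem gives $\tau_n/\tau\le1+1/48<729/704$. ∎

Taking $L=2U$ and $r=n$ gives the formula in the abstract. By Example 2 and Lemma 3, the best alias-free $M$-ary scheme also has the exact asymptotic MSE

$$
\Big(\frac M{M-1}\Big)^2\frac{U^2}{\pi^2K},\qquad M\ge2,\quad V\ge U. \tag{18}
$$

## IV. PERFORMANCE LIMITS FOR ARBITRARY MESSAGE FUNCTIONS

We now let the quantization regions be arbitrary measurable sets, as in [1].

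*Theorem 7:* (a) For every $V>0$,

$$
\lim_{K\to\infty}KR_K\big(\mathcal M(2)\big)=\frac{4U^2}{\pi^2}.
$$

(b) For $V>2U$ and $M\ge2$, the lower and upper limits of $\pi^2KR_K(\mathcal M(M))/U^2$ lie between

$$
1+\Big(1-\frac{2U}V\Big)\frac{\pi}{4M+2\pi}\qquad\text{and}\qquad\Big(\frac M{M-1}\Big)^2. \tag{19}
$$

*Proof:* Both upper bounds follow from Lemma 3 with $h=2U/(M-1)$.

(a) Use $f_1$, for which $\Omega=\pi/(2U)$ and $0\le\gamma\le\pi$. Fix $\theta$ and write the message as a function $b(\gamma)\in\{-1,1\}$. Let $p=\Pr(b=1)$ and $\zeta=\int_0^\pi b(\gamma)\exp(\mathrm i\gamma)\,d\gamma$. Then

$$
\operatorname{Im}\zeta=4p-2,\qquad|\operatorname{Re}\zeta|=\frac{4|p'|}\Omega,\qquad
|\zeta|\le\int_0^\pi|\cos(\gamma-\arg\zeta)|\,d\gamma=2 .
$$

Hence $p'^2\le\Omega^2p(1-p)$, so $I\le\pi^2/(4U^2)$. Proposition 1 gives the lower bound.

(b) Rescale so that $U=\pi$, and use $f(x)=\pi^{-1}\cos^2(x/2)$ on $[-\pi,\pi]$. An unquantized observation $y$ has score $\tan\frac{y-\theta}2$, whose second moment is one. The conditional mean of this score given message $i$ is $s_i(\theta)=p_i'/p_i$, which we set to zero when $p_i=0$. Therefore

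$$
1-I(\theta;m,f)=\frac1\pi\sum_i\int_{S_i}\Delta_i(y,\theta)\,dy, \tag{20}
$$

where

$$
\Delta_i(y,\theta)=\Big(\sin\frac{y-\theta}2-s_i(\theta)\cos\frac{y-\theta}2\Big)^2\mathbf 1_{\{|y-\theta|<\pi\}}.
$$

Let $\ell_i(y)=\int_{\mathbb R}\Delta_i(y,\theta)\,d\theta$. We claim that

$$
\ell_i(y)+\ell_i(y')\ge\pi\sin\frac{y'-y}2\qquad\text{for }0<y'-y<2\pi. \tag{21}
$$

Put $a=(y-\theta)/2$, $a'=(y'-\theta)/2$, and $\beta=a'-a\in(0,\pi)$. Both indicators equal one when $t=a+a'$ satisfies $|t|<\pi-\beta$. There,

$$
\min_s\big[(\sin a-s\cos a)^2+(\sin a'-s\cos a')^2\big]
=\frac{\sin^2\beta}{\cos^2a+\cos^2a'}=\frac{\sin^2\beta}{1+\cos\beta\cos t}.
$$

An antiderivative of the last expression is $2\sin\beta\,\arctan(\tan\frac\beta2\tan\frac t2)$. Its integral over $|t|<\pi-\beta$ is thus $\pi\sin\beta$, which proves (21).

Now take an interval $B$ of length $2\pi$, and let $\mu_i$ be the measure of $S_i\cap B$. Parametrize this set by its quantile function $y(u)$, $0<u<\mu_i$, and pair $y(u)$ with $y(u+\mu_i/2)$. The set has measure $\mu_i/2$ between the two points of a pair and measure $\mu_i/2$ outside them. Their distance therefore lies in $[\mu_i/2,\,2\pi-\mu_i/2]$, and (21) yields

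$$
\int_{S_i\cap B}\ell_i\ge\frac{\pi\mu_i}2\sin\frac{\mu_i}4 .
$$

Put $w_i=\mu_i/4$, so that $\sum_iw_i=\pi/2$. Using $\sin w\ge w/(1+w)$ on $[0,\pi/2]$ and then the Cauchy–Schwarz inequality,

$$
\frac1\pi\sum_i\int_{S_i\cap B}\ell_i\ \ge\ 2\sum_i\frac{w_i^2}{1+w_i}\ \ge\ \frac{\pi^2}{2M+\pi}. \tag{22}
$$

Take the prior (4) with $L=2V$. It is at least $1/(2V)$ on a plateau of length $2V(1-2\epsilon)$. There are at least $V(1-2\epsilon)/\pi-2$ disjoint intervals $B$ whose $\pi$-neighborhoods lie in the plateau. For small $\epsilon$, integrating (20) and applying (22) to each of them gives

$$
\int\lambda\,(1-I)\,d\theta\ge\Big(1-2\epsilon-\frac{2\pi}V\Big)\frac\pi{4M+2\pi}.
$$

Apply (5), let $K\to\infty$ and then $\epsilon\downarrow0$, and use $1/(1-x)\ge1+x$. ∎

*Remark 8:* No other test pdf, symmetric or not, takes the argument of [1] beyond $4/\pi^2$. If $F$ is the distribution function of $f$, then $\int f/\sqrt{F(1-F)}=\pi$. So some single threshold has information $f^2/(F(1-F))\ge\pi^2/(4U^2)$. The same arcsine integral underlies the noiseless limit in [4].

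*Remark 9:* For a smooth known pdf and a quantizer tuned to $\theta$, high-resolution theory gives a loss of order $1/M^2$ [15]. Theorem 7(b) shows that a universal DES without feedback cannot match this when $V>2U$. With $b$ bits per sensor, its relative excess MSE has order $2^{-b}$ rather than $4^{-b}$.

## V. CONCLUSION

For i.i.d. symmetric bounded noise, the constant $1/4$ of [1] can be raised to $4/\pi^2$ and no further. This value is the first term of the sequence $(1+1/n)^2/\pi^2$, which gives the exact limit for $n$ thresholds per noise range when $V\ge U$. Our lower bounds use one fixed pdf each, so they also hold over all zero-mean laws. The matching scheme, however, needs symmetry.

One question remains open. For $M\ge3$, we have not determined whether quantizers that reuse a label within a distance less than $2U$ can improve on (18). When $V>2U$, Theorem 7(b) shows that they cannot change the order of the loss.
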